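# The Trade-off Between Contact and Lipschitz Stability for Datums on Nearly Perfect Circles, Cylinders, and Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

A datum should rest on a part as a physical gauge does, and it should move little when the measured points move little. This paper determines, up to constant factors, how far these demands are compatible for inscribing and circumscribing circles, cylinders, and spheres. A fit is called *ε-balanced* if a unit clamping force can be spread over its exact contact points with net force and moment at most ε. The input is any finite or continuous set that closely covers a feature of unit nominal radius and has small form error $t$.

For $Kt\le\varepsilon\le1/16$, an ε-balanced datum rule is constructed whose Lipschitz constant in the Hausdorff distance is at most $C/\varepsilon$. Here $K$ and $C$ depend only on the nominal feature. No ε-balanced rule has a constant below $1/(6\varepsilon)$, and for inscribing circles none is continuous when $\varepsilon<t/4$. Constrained least-squares fitting is shown to have no Lipschitz constant at all. The general constant $C$ is very large, but a separate rule for circumscribing circles attains $9\pi/(4\varepsilon)$.

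## 1. Introduction

A datum computed from coordinate data is expected to do two things. It should be *mechanically stable*, bearing on the high points of the part as a chuck or mandrel would. It should also be *numerically stable*, so that repeated measurements give nearly the same center or axis. Each classical fit meets only one demand. Maximum inscribing and minimum circumscribing fits make proper contact but can be very sensitive to the data. A shifted least-squares fit is insensitive but usually touches just one point.

Shakarji and Srinivasan proposed constrained least-squares fitting ($CL_2$) as a way to have both [1-3], and standards committees have taken it up [4]. For circles, cylinders, and spheres, they proved that this fit touches at least two input points [1]. They also observed that it remains steady where the maximum inscribing fit jumps [2], and later supplied algorithms [4]. That work leads to the question answered here: how stable can *any* datum be if it must make proper contact?

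The closest quantitative results concern the size of the fit. Bereg et al. [5] showed that the center of the minimum circumscribing circle can move arbitrarily faster than the points. They also showed that keeping the radius within a factor $1+\eta$ of the minimum can require a speed of order $\eta^{-1/2}$. Approximate centers of bounded speed are given in [5, 6]. More generally, the approximate minimizers of a convex function form a convex set that varies in a Lipschitz manner [7], and the Steiner point and its relatives select points from such sets [8, 9].

These results do not control contact, because a circle of nearly minimal radius typically touches a single point. Contact is a condition on subgradients, and the centers that satisfy it need not form a convex set. For finite planar data they lie on a Voronoi diagram, so averaging them destroys contact. Classical variational principles [10, 11] produce points with small subgradients, but do not give Lipschitz dependence on the data. The same distinction between small values and small subgradients has recently been studied in stochastic optimization [12].

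Section 2 defines contact and stability and states the main theorems. Section 3 collects local facts about the fitting problem. Section 4 shows that $CL_2$ is not Lipschitz. Section 5 constructs balanced Lipschitz datums, first for circles and then in general, and proves that their order of stability is optimal. Section 6 gives a summary and open problems.

## 2. Contact and Stability of a Datum

Take the nominal radius as the unit of length. The *nominal feature* $N$ is the unit circle, the unit sphere, or the cylinder $p_1^2+p_2^2=1$, $|p_3|\le\ell$. A center or axis will be called a *core*. It has $d=2$, $3$, or $4$ degrees of freedom, respectively.

An input set $P$ is compact and may be finite or continuous. A *gauge* is a circle, sphere, or cylinder of any radius that contacts $P$ and either circumscribes it (a shaft) or inscribes it (a hole). The side is fixed in advance, so a gauge is determined by its core. Write $B_r$ for the closed ball of radius $r$ about the origin and $d_H$ for the Hausdorff distance.

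**Contact.** Let $n$ be the unit radial vector from the core toward a point $p$. The *wrench* at $p$ is

$$W(p)=n\ \text{ for circles and spheres},\qquad W(p)=(n,\zeta n)\ \text{ for cylinders}.\tag{1}$$

Here $\ell\zeta$ is the axial coordinate of $p$, measured from the Steiner point

$$o(P)=k\operatorname*{avg}_{|u|=1}\Big(\max_{p\in P}u\cdot p\Big)u,\qquad P\subset\mathbb R^k.$$

This point commutes with rigid motions and is $k$-Lipschitz in $d_H$. In the plane it is $(4/\pi)$-Lipschitz [8].

The *contact hull* of a gauge is the convex hull of the wrenches at its contact points. It lies in a space of dimension $d$.

- The gauge is **ε-balanced** if its contact hull meets $B_\varepsilon$.
- It is **seated with margin α** if its contact hull contains $B_\alpha$. This is the usual measure of the quality of a grasp [13].

A frictionless chuck or mandrel at rest is 0-balanced. For any $\varepsilon<1$, an ε-balanced gauge has at least two contact points, and on a cylinder they do not all lie on one generator. Balance therefore strengthens the contact conditions of [1].

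**Stability.** Fix a sufficiently small $\rho>0$ depending only on $N$. For $0<t\le\rho$, let $\mathcal A(t)$ consist of the sets $P$ for which some rigidly moved copy $N^*$ of $N$ has two properties:

- $d_H(P,N^*)\le\rho$;
- the distances from the points of $P$ to the core of $N^*$ vary by at most $t$.

Thus ρ is a fixed coverage requirement and $t$ bounds the form error.

A *datum rule* assigns a gauge to each $P\in\mathcal A(t)$. Its core must stay near that of any such $N^*$, meaning $|x|\le R$ in the coordinates of Section 3. This excludes, for example, small circles wedged between neighboring input points. Maximum inscribing and minimum circumscribing gauges are understood among the same cores.

A rule is *$L$-Lipschitz* if the cores for $P$ and $P'$ are always within $L\,d_H(P,P')$ of each other. Two axes are compared by the Hausdorff distance between their segments $|\zeta|\le1$.

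In the next three theorems, $0<t\le\rho$ and $0<\varepsilon\le1/16$. The constants $K$ and $C$ depend only on $N$. Theorems 1a and 1b cover circles, cylinders, and spheres, both inscribing and circumscribing.

**Theorem 1a:** If $\varepsilon\ge Kt$, there is an ε-balanced datum rule on $\mathcal A(t)$ that commutes with rigid motions and is $(C/\varepsilon)$-Lipschitz. It returns the maximum inscribing or minimum circumscribing gauge whenever that gauge is seated with margin $5\varepsilon$.

**Theorem 1b:** No ε-balanced datum rule on $\mathcal A(t)$ is $L$-Lipschitz with $L<1/(6\varepsilon)$, even on finite input sets.

**Theorem 1c:** For inscribing circles and $\varepsilon<t/4$, no ε-balanced datum rule on $\mathcal A(t)$ is continuous.

Table 1 compares these results with the existing fits.

Table 1. Contact and worst-case stability of datum rules.

| Rule | Guaranteed contact | Lipschitz constant |
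|---|---|---|
| Maximum inscribing circle | 0-balanced | None; it can jump [1, 2] |
| Minimum circumscribing circle | 0-balanced | None [5] |
| $CL_2$ | Two points [1] | None* |
| Rule of Theorem 1a, $Kt\le\varepsilon\le1/16$ | ε-balanced* | At most $C/\varepsilon$* |
| Median circumscribing circle, $\varepsilon<3/4$ | ε-balanced* | At most $9\pi/(4\varepsilon)$* |
| Any ε-balanced rule, $\varepsilon\le1/16$ | ε-balanced | At least $1/(6\varepsilon)$* |

\* Proved in this paper.

## 3. Fitting as a Nearly Convex Problem

Standard rules for subdifferentials of sums and maxima will be used without comment [14, 15]. For a closed proper convex function $h$, its conjugate is $h^*(v)=\sup_x(v\cdot x-h(x))$. The statements $v\in\partial h(x)$, $x\in\partial h^*(v)$, and $h(x)+h^*(v)=v\cdot x$ are equivalent. Conjugation does not increase uniform distances.

Place $N$ in standard position. A center is its own coordinate vector $x$. An axis has coordinates $x=(b,w)\in\mathbb R^2\times\mathbb R^2$ if it passes through $(b,0)$ with direction $(w,\ell)$. Let $\phi(x,p)$ be the distance from $p$ to the core $x$ for a shaft, and minus that distance for a hole. Put

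$$H_P(x)=\max_{p\in P}\phi(x,p).\tag{2}$$

The gauge with core $x$ has radius $|H_P(x)|$, and its contact points are the maximizers in Eq. (2). Both classical contacting fits minimize $H_P$. Also, $|H_P-H_{P'}|\le d_H(P,P')$.

There are constants $\kappa\ge1$ and $0<R\le1/(16\kappa)$, depending only on $N$, such that the following hold whenever $|x|\le R$ and $d_H(P,N)\le R$.

**(i)** The Hessian of $\phi(\cdot,p)$ has norm at most κ for every $p\in P$.

**(ii)** $\nabla_x\phi(x,p)=JW(p)$, where the linear map $J$ does not depend on $p$ and $\|J\|,\|J^{-1}\|\le2$.

**(iii)** For each unit vector $u$, some $p\in P$ satisfies $u\cdot\nabla_x\phi(x,p)\ge3/4$.

Property (i) is the smoothness of distance away from the core. For (ii), a moving axis has transverse velocity $b'+\zeta w'$, with $(b',w')$ linear in the velocity of $x$. The distance to $p$ then changes at the rate $-n\cdot(b'+\zeta w')$. The case of a center is immediate. At $x=0$ and $P=N$, one has $J=\mp I$, and (iii) holds with 1 in place of $3/4$. For cylinders this uses

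$$\max\{|b+w|,|b-w|\}\ge|(b,w)|.\tag{3}$$

Continuity gives (ii) and (iii) for small $R$. The constant $\rho\le R/16$ is chosen after $R$, small enough for finitely many requirements below.

In the next two lemmas, assume that $d_H(P,N)\le R$. Assume also that the distances from $P$ to some core $x_*\in B_{R/2}$ vary by at most $t\le R/16$. For $y\in B_R$, define

$$h_y(x)=H_P(x)+\tfrac\kappa2|x-y|^2\ \text{ on }B_R,\qquad h_y=+\infty\ \text{ elsewhere}.\tag{4}$$

This function is convex by (i).

**Lemma 1a:** If $h_y$ has a subgradient of norm at most $1/8$ at $x$, then $|x-x_*|\le4t$ and

$$\partial h_y(x)=J(\text{contact hull})+\kappa(x-y).\tag{5}$$

**Proof:** Put $D=|x-x_*|\le2R$. Properties (i) and (iii) give

$$H_P(x)-H_P(x_*)\ge-t+\tfrac34D-\tfrac\kappa2D^2\ge-t+D/2.$$

The subgradient inequality gives

$$H_P(x)-H_P(x_*)\le D/8+2\kappa RD\le D/4.$$

Hence $D\le4t$. Thus $x$ is interior to $B_R$, and Eq. (5) follows from (ii). ■

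**Lemma 1b:** Let $32\kappa t\le\varepsilon\le1/16$. If the gauge with core $x_0\in B_R$ is seated with margin $5\varepsilon$, then it is the only ε-balanced gauge with core in $B_R$.

**Proof:** Let $x\in B_R$ be ε-balanced. By (ii), $h_x$ has a subgradient of norm at most $2\varepsilon\le1/8$ at $x$. Lemma 1a applies to both $x$ and $x_0$, so $D=|x-x_0|\le8t$. By (i) and (ii),

$$H_P(x)\ge H_P(x_0)+\tfrac52\varepsilon D-\tfrac\kappa2D^2,\qquad H_P(x_0)\ge H_P(x)-2\varepsilon D-\tfrac\kappa2D^2.$$

Adding gives $\varepsilon D/2\le\kappa D^2\le\varepsilon D/4$. Therefore $D=0$. ■

## 4. Sensitivity of Constrained Least-Squares Fitting

For a finite input set, let $e_i(x)=H_P(x)-\phi(x,p_i)\ge0$ be the gap at $p_i$. The $CL_2$ core minimizes $F(x)=\sum_ie_i(x)^2$. The following example starts from the pinched circle of [1] and splits each pinch point into two nearby points.

**Theorem 2:** Consider any of the three features, inscribing or circumscribing. Let $t>0$ be sufficiently small and let $0<\delta\le t/32$. There are two finite sets in $\mathcal A(t)$ whose corresponding points differ by at most δ and whose unique $CL_2$ cores are $\sqrt{t\delta/32}$ apart. The number of points depends only on $N$.

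**Proof:** Fix a finite subset of $N$ that is within Hausdorff distance $\rho/2$ of $N$ and is symmetric under all coordinate reflections. Move its points radially into the material by $\tau=t/2$, and call the result $Q$.

For $0<\alpha\le1/2$, take the four points $(\pm\alpha,\pm\sqrt{1-\alpha^2})$ of $N$, with third coordinate zero in the spatial cases. For $0\le s\le\tau\alpha/8$, let $N_s$ be $N$ translated by $s$ in the first coordinate direction, and let $x_s$ be its core. Move the four points radially onto $N_s$ and add them to $Q$ to obtain $P_s$. Each moves by at most $\alpha s+s^2\le2\alpha s$. So $P_s\in\mathcal A(t)$, and $N_s$ is a gauge that contacts exactly these four points. It will be shown to be the $CL_2$ fit.

The contact normals come in mirror pairs. One pair has first component at least $\alpha/2$, and the other at most $-\alpha/2$. Thus the contact hull contains the segment $[-\alpha/2,\alpha/2]$ of the first coordinate axis.

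Write $e_i=e_i(x_s)$ and $\Lambda=\sum e_i\le|Q|t$. Consider the mean wrench $\Lambda^{-1}\sum e_iW(p_i)$. By symmetry, only its first component can be nonzero, and that component vanishes at $s=0$. For each point of $Q$, the gap differs from τ by at most $s$, and the normal changes by at most $4s$. So the first component has size at most $2s/(\tau-s)\le\alpha/2$. The mean wrench therefore lies in the contact hull. By (ii), there are convex weights $\mu_j$ on the contact points with

$$\sum_ie_i\nabla_x\phi(x_s,p_i)=\Lambda\sum_j\mu_j\nabla_x\phi(x_s,p_j).\tag{6}$$

Now let $x\in B_R$, $D=|x-x_s|$, and $e_i'=e_i(x)$. Expand each $\phi(\cdot,p_i)$ about $x_s$, with error at most $\kappa D^2/2$. Equation (6) gives

$$\sum_ie_i(e_i'-e_i)\ge\Lambda\sum_j\mu_je_j'-\kappa\Lambda D^2\ge-\kappa\Lambda D^2.$$

By (i) and (iii), φ increases by at least $D/2$ at one input point and decreases by at least $D/2$ at another. Hence $\sum(e_i'-e_i)^2\ge D^2/2$, and

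$$F(x)-F(x_s)\ge(\tfrac12-2\kappa|Q|t)D^2.$$

For small $t$, the core $x_s$ is therefore the unique minimizer in $B_R$.

Any competing surface with objective at most $F(x_s)\le|Q|t^2$ passes within $2\rho$ of every point of $N$, again for small $t$. If ρ is small enough, this forces its core into $B_R$. Indeed, a limit of such surfaces as $\rho\to0$ contains $N$ and so is the nominal surface. Thus $x_s$ is the unique global minimizer.

Finally, compare $s=0$ with $s=t\alpha/16$, where $\alpha=\sqrt{8\delta/t}$. The points move by at most $2\alpha s=\delta$, while the core moves by $s=\sqrt{t\delta/32}$. ■

This is consistent with the absence of jumps reported in [2]. It shows, however, that $CL_2$ can amplify small measurement errors by an unbounded factor, even on nearly perfect parts with a fixed number of points.

## 5. Balanced Datums with Lipschitz Stability

Section 5.1 gives a rule for circles with a small constant. It depends on the fact that a chord separates a disc, so spheres and cylinders need a different idea. Section 5.2 supplies it as a theorem about convex functions, and Section 5.3 deduces Theorem 1a. Section 5.4 presents the cases that prove Theorems 1b and 1c.

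### 5.1 The median rule for circles

Let $g$ be continuous and convex on the disc $\Omega=B_{4\varepsilon/3}$. Call an affine function $a\le g$ a **median** of $g$ if no connected component of $\{g>a\}\subset\Omega$ carries more than half of $\int_{B_\varepsilon}(g-a)$. A median must touch $g$ in $B_\varepsilon$. Otherwise, one component would carry the whole positive integral.

**Lemma 2a:** Let $a,a'$ be medians of $g,g'$, where $|g-g'|\le\delta$ on Ω. Then $|\nabla a-\nabla a'|\le9\pi\delta/(4\varepsilon)$. In particular, a median is unique.

**Proof:** Put $G=g-a$, $G'=g'-a'$, $f=a'-a$, and $D=|\nabla f|$. Then $|G-G'-f|\le\delta$. Assume $D>6\delta/\varepsilon$, since otherwise there is nothing to prove.

The convex set $\{f>\delta\}\cap\Omega$ lies in one component $E$ of $\{G>0\}$. Likewise, $\{f<-\delta\}\cap\Omega$ lies in one component $E'$ of $\{G'>0\}$. If either convex set is empty, take the corresponding $E$ or $E'$ to be empty. Let $\sigma=1$ on $E$ and $\sigma=-1$ elsewhere, and define $\sigma'$ from $E'$ in the same way. The median property gives

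$$\int_{B_\varepsilon}(\sigma G+\sigma'G')\le0.\tag{7}$$

The integrand is at least $|f|-3\delta$ at every $v\in B_\varepsilon$, as the following cases show.

- In $E\cap E'$, it equals $G+G'\ge|G-G'|\ge|f|-\delta$.
- In $E\setminus E'$, one has $f\ge-\delta$, so it equals $G-G'\ge f-\delta\ge|f|-3\delta$. The set $E'\setminus E$ is symmetric.
- Outside $E\cup E'$, one has $|f(v)|\le\delta$. Take the segment centered at $v$, parallel to $\nabla f$, with half-length $\varepsilon/3$. It lies in Ω and has one end in each of $E$ and $E'$. Consider its largest subsegment that contains $v$ and avoids $E\cup E'$. At each end of this subsegment, $|f|\le\delta$ and one of $G,G'$ vanishes, so $G+G'\le2\delta$. By convexity the same holds at $v$. The integrand is thus at least $-2\delta\ge|f|-3\delta$.

The mean of $|f|$ over $B_\varepsilon$ is at least $4\varepsilon D/(3\pi)$. By Eq. (7), it is at most $3\delta$. ■

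**Lemma 2b:** Suppose $g$ is the lower convex envelope of values given at finitely many points outside Ω, whose convex hull contains Ω in its interior. Then $g$ has a median. So does every uniform limit on Ω of such functions.

**Proof:** The creases of $g$ cross Ω in disjoint chords. They cut it into cells, with one more cell than there are chords. The argument is now the classical one for the centroid of a tree.

Let $a_U$ be the affine function that agrees with $g$ on a cell $U$. The components of $\{g>a_U\}$ are the caps beyond the chords bounding $U$. If $a_U$ is not a median, let $U$ point across the chord whose cap carries more than half of the integral.

If every cell points somewhere, two cells $U,U'$ point across the same chord. As $a$ moves linearly from $a_U$ to $a_{U'}$, the difference between the integrals on the two sides changes sign. At an intermediate position where it vanishes, $a$ touches $g$ exactly on the chord and is a median.

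Now let $g_j\to g$ uniformly. Their medians $a_j$ converge to some $a\le g$, by Lemma 2a and the fact that $a_j$ touches $g_j$. If a component of $\{g>a\}$ carried more than half of the integral, so would a compact connected subset of it. For large $j$, that subset would lie in one component of $\{g_j>a_j\}$ and still carry more than half. This is impossible. ■

**Theorem 3a:** For $0<\varepsilon<3/4$, there is an ε-balanced rule for circumscribing circles that commutes with rigid motions and is $9\pi/(4\varepsilon)$-Lipschitz. It is defined on all compact planar sets with at least two points.

**Proof:** The function $H_P(x)=\max_p|x-p|$ is convex, and $g=H_P^*$ is finite on the unit disc. Let $H_j(x)$ be the maximum of $u\cdot(x-p)$ over $p\in P$ and the vertices $u$ of a regular $j$-gon on the unit circle. With $c=\cos(\pi/j)$, one has $cH_P\le H_j\le H_P$. Therefore $g(v)\le H_j^*(v)\le c\,g(v/c)$, and $H_j^*\to g$ uniformly on Ω. By Lemma 2b, $g$ has a median.

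Take the gradient $x$ of this median as the center. Then $x\in\partial g(v)$ for some $v\in B_\varepsilon$. So $v$ belongs to $\partial H_P(x)$, which is the negative of the contact hull. This proves balance. Lemma 2a gives the Lipschitz bound, and uniqueness gives compatibility with rigid motions. ■

Here $g-a$ is the convex envelope of the gaps between the circle and the part, measured between parallel supporting lines. With two contact points, the rule moves through the co-chordal family of [1] until the gaps on the two sides have equal weight.

**Theorem 3b:** For $0<\varepsilon\le1/2$, there is a $(17/\varepsilon)$-Lipschitz rule for inscribing circles on the finite sets in $\mathcal A(t)$. It commutes with rigid motions and is $(\varepsilon+O(\rho))$-balanced.

**Proof:** Translate $P$ so that $o(P)=0$. Then $d_H(P,N)\le3\rho$. Put

$$h(x)=\max_{p\in P}\big(x\cdot p-\tfrac12|p|^2\big)=\tfrac12|x|^2-\tfrac12\operatorname{dist}(x,P)^2.$$

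Lemma 2b applies to $g=h^*$. Take the gradient of its median as the center.

Suppose $x\in\partial g(v)$ with $v\in\Omega$. Then $v$ is a convex combination of the input points nearest to $x$, and

$$(1-3\rho)|x|-6\rho\le h(x)-h(0)\le\tfrac23|x|.$$

So $|x|=O(\rho)$, and the inscribing radius is $1+O(\rho)$. For the median one can take $|v|\le\varepsilon$, which proves the stated balance.

Evaluating $h$ and $h'$ at such points $x$ shows that $|g-g'|$ on Ω is at most $1+O(\rho)$ times the Hausdorff distance between the translated sets. Including the translations, the Lipschitz constant is at most

$$\frac4\pi+(1+O(\rho))\Big(1+\frac4\pi\Big)\frac{9\pi}{4\varepsilon}.$$

This is below $17/\varepsilon$ for small ρ. ■

### 5.2 A Lipschitz choice of a point with a small subgradient

Let $\mathcal C_\eta$ be the class of closed proper convex functions $h$ on $\mathbb R^d$ whose conjugates are finite on a neighborhood of $B_\eta$. Define

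$$S_\eta(h)=\{x:\partial h(x)\cap B_\eta\ne\emptyset\},\qquad \Delta_\eta(h,h')=\max_{B_\eta}|h^*-h'^*|.$$

The set $S_\eta(h)=\partial h^*(B_\eta)$ is nonempty but need not be convex. For functions with a common domain, $\Delta_\eta(h,h')\le\sup|h-h'|$.

**Theorem 4:** For every $d\ge1$ and $\varepsilon>0$, there is a map $\Phi_\varepsilon:\mathcal C_\varepsilon\to\mathbb R^d$ that commutes with isometries and satisfies

$$\Phi_\varepsilon(h)\in S_\varepsilon(h),\qquad|\Phi_\varepsilon(h)-\Phi_\varepsilon(h')|\le\frac{C_d}{\varepsilon}\Delta_\varepsilon(h,h'),$$

where $C_d=(10^5d^9)^d$.

The construction has a mechanical reading. Apply a random side load to the gauge and record where it comes to rest. This gives a mean position and a compliance matrix. Then add enough dry friction in the most compliant directions to lock at least one degree of freedom exactly. After $d$ rounds, only one position remains.

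Put $M=10d^2$ and $\beta=1/(2d+4)$. Let $h\in\mathcal C_{M+1}$ and $g=h^*$. Take θ uniformly distributed in $B_1$, and set

$$Y=\nabla g(\theta),\qquad m=\mathbb E\,Y,\qquad A=\mathbb E[Y\theta^{\mathsf T}],\qquad T=\operatorname{tr}A.$$

The gradient exists almost everywhere and is bounded. The point $m$ is the functional Steiner point of Sellke [16]. By the divergence theorem,

$$m=d\operatorname*{avg}_{|u|=1}g(u)u,\qquad A=d\operatorname*{avg}_{|u|=1}g(u)uu^{\mathsf T}-\mathbb E[g(\theta)]\,I.\tag{8}$$

So $A$ is symmetric. It is also positive semidefinite: in $u^{\mathsf T}Au=\mathbb E[(u\cdot Y)(u\cdot\theta)]$, pair θ with its reflection in $u^\perp$ and use the monotonicity of $\nabla g$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues. Put $\lambda_{d+1}=0$ and $\gamma_j=\lambda_j-\lambda_{j+1}$. Let $\Pi_j$ project onto the span of the first $j$ eigenvectors. Define

$$\nu_A(\xi)=\sum_{j=1}^d\gamma_j|\Pi_j\xi|,\qquad\psi(x)=\frac M{\lambda_1}\nu_A(x-m),\qquad\tilde h=h+\psi,\tag{9}$$

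with $\psi=0$ if $A=0$. The choice of eigenvectors does not matter, because $\Pi_j$ is unique whenever $\gamma_j>0$. The friction term ψ is convex, nonnegative, and $M$-Lipschitz. Consequently,

$$\tilde h\in\mathcal C_\beta,\qquad S_\beta(\tilde h)\subset S_{M+1}(h).\tag{10}$$

**Lemma 3:** For all $w\in B_1$ and all $x$,

$$h(m+Aw)\le h(m)+2T,\qquad h(x)\ge h(m)+2\beta|x-m|-2T.$$

**Proof:** Since $h(Y)+g(\theta)=\theta\cdot Y$, one has $\mathbb Eh(Y)+\mathbb Eg(\theta)=T$. Also $\mathbb Eg(\theta)\ge g(0)=-\min h$. Hence $\mathbb E[h(Y)-\min h]\le T$.

The weight $1+w\cdot\theta$ lies in $[0,2]$ and has mean 1. The corresponding weighted mean of $Y$ is $m+Aw$. Jensen's inequality gives $h(m+Aw)-\min h\le2T$, proving the first claim.

Next, the convex function $G(v)=g(v)+h(m)-v\cdot m$ is nonnegative. It satisfies $\mathbb EG(\theta)\le T$, because $h(m)\le\mathbb Eh(Y)$. For $|v|\le2\beta$, the weight $1+(d+2)v\cdot\theta$ lies in $[0,2]$, has mean 1, and gives θ the weighted mean $v$. So $G(v)\le2T$. Therefore

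$$h(x)\ge v\cdot x-g(v)\ge h(m)+v\cdot(x-m)-2T.$$

Maximize over $v$. ■

**Lemma 4:** Every $x\in S_\beta(\tilde h)$ satisfies $|x-m|\le12d^2\lambda_1$. The set $S_\beta(\tilde h)$ is either a single point or has smaller affine dimension than $S_{M+1}(h)$.

**Proof:** Let $v\in\partial\tilde h(x)$ with $|v|\le\beta$, and put $\xi=x-m$. The subgradient inequality and Lemma 3 give

$$h(m)\ge h(x)-\beta|\xi|\ge h(m)+\beta|\xi|-2T.$$

Thus $|\xi|\le2T/\beta\le12d^2\lambda_1$. If $A=0$, the set is $\{m\}$. Assume from now on that $A\ne0$.

Write $v=q+z$ with $q\in\partial h(x)$ and $z\in\partial\psi(x)$. Then

$$z=\frac M{\lambda_1}\sum_j\gamma_jz_j,\qquad z_j\in\operatorname{range}\Pi_j,\quad|z_j|\le1,\quad z_j\cdot\xi=|\Pi_j\xi|.$$

In particular, $q\cdot\xi\le\beta|\xi|$. For $w\in B_1$, Lemma 3 gives

$$q\cdot(Aw-\xi)\le h(m+Aw)-h(x)\le4T-2\beta|\xi|.$$

It follows that

$$|Aq|\le4T\le4d\lambda_1.\tag{11}$$

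Since $\sum\lambda_j\gamma_j\ge\frac12\sum(\lambda_j^2-\lambda_{j+1}^2)=\lambda_1^2/2$, some index $k$ satisfies $\lambda_k\gamma_k\ge\lambda_1^2/(2d)$. This index does not depend on $x$.

Suppose $\Pi_k\xi\ne0$, and put $u=\Pi_k\xi/|\Pi_k\xi|$. For $j\le k$, one has $z_j\cdot\Pi_k\xi=z_j\cdot\xi\ge0$, and $z_k\cdot u=1$. For $j>k$, one has $z_j=\Pi_j\xi/|\Pi_j\xi|$, so again $z_j\cdot u\ge0$. Hence $-q\cdot u\ge M\gamma_k/\lambda_1-\beta$, and

$$|Aq|\ge\lambda_k|\Pi_kq|\ge\Big(\frac M{2d}-\beta\Big)\lambda_1>4d\lambda_1.$$

This contradicts Eq. (11). So $S_\beta(\tilde h)\subset m+\ker\Pi_k$.

Let $V$ be the affine hull of $S_{M+1}(h)$. It contains $m$ and almost every $Y$. Since $A=\mathbb E[(Y-m)\theta^{\mathsf T}]$ and $\lambda_k>0$, the nonzero space $\operatorname{range}\Pi_k$ lies in $V-m$. Therefore $V\cap(m+\ker\Pi_k)$ is a proper affine subspace of $V$. By Eq. (10), it contains $S_\beta(\tilde h)$. ■

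**Lemma 5:** $\Delta_\beta(\tilde h,\tilde h')\le1211\,d^6\,\Delta_{M+1}(h,h')$.

**Proof:** Let $\delta=\Delta_{M+1}(h,h')$, and use primes for objects built from $h'$. Equation (8) gives $|m-m'|\le d\delta$ and $\|A-A'\|_F\le2d\delta$, where $\|\cdot\|_F$ is the Frobenius norm.

Eigenvectors can be unstable, but the weights $\gamma_j$ compensate for this. The needed estimate is a known form of the Davis–Kahan inequality [17, 18]:

$$\gamma_j\|\Pi_j-\Pi_j'\|_F\le2\|A-A'\|_F.\tag{12}$$

To verify it, note that

$$\tfrac12\gamma_j\|\Pi_j-\Pi_j'\|_F^2\le\operatorname{tr}\big(A(\Pi_j-\Pi_j')\big)\le\operatorname{tr}\big((A-A')(\Pi_j-\Pi_j')\big).$$

The first inequality follows by writing the trace in an eigenbasis of $A$. The second holds because $\Pi_j'$ maximizes $\operatorname{tr}(A'\Pi)$ over projections of rank $j$. The Cauchy–Schwarz inequality then gives Eq. (12).

Since also $|\lambda_j-\lambda_j'|\le\|A-A'\|_F$, summing over $j$ yields

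$$|\nu_A(\xi)-\nu_{A'}(\xi)|\le4d\,\|A-A'\|_F|\xi|.$$

Fix $v\in B_\beta$ and $x\in\partial\tilde h^*(v)$. If $A$ and $A'$ are nonzero, the last estimate, the bound $\nu_{A'}(\xi)\le\lambda_1'|\xi|$, and Lemma 4 give

$$\psi'(x)-\psi(x)\le M|m-m'|+M(4d+1)\|A-A'\|_F\frac{|x-m|}{\lambda_1}\le1210\,d^6\delta.$$

The final bound is trivial if $A'=0$. It also holds if $A=0$, because then $x=m$. Consequently,

$$\tilde h^*(v)=v\cdot x-h(x)-\psi(x)\le(h+\psi')^*(v)+1210\,d^6\delta.$$

Because $\psi'$ is finite and $M$-Lipschitz, the formula for the conjugate of a sum [14, Theorem 16.4] gives

$$(h+\psi')^*(v)=\min_{|z|\le M}\big[h^*(v-z)+\psi'^*(z)\big]\le(h'+\psi')^*(v)+\delta.$$

Combine these inequalities, and then exchange $h$ and $h'$. ■

**Proof of Theorem 4:** For $c>0$, one has

$$S_{c\eta}(ch)=S_\eta(h),\qquad\Delta_{c\eta}(ch,ch')=c\,\Delta_\eta(h,h').$$

Define $\Psi(h)=\frac{M+1}{\beta}\tilde h$. This maps $\mathcal C_{M+1}$ into itself and commutes with isometries. By Eq. (10) and Lemma 4, it replaces $S_{M+1}(h)$ by a subset that is a point or has smaller affine dimension. Since $(M+1)/\beta\le66d^3$, Lemma 5 shows that it multiplies $\Delta_{M+1}$ by at most $10^5d^9$.

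Given $h\in\mathcal C_\varepsilon$, apply Ψ exactly $d$ times to $(M+1)h/\varepsilon$. For the resulting function, $S_{M+1}$ is a single point of $S_\varepsilon(h)$. Call it $\Phi_\varepsilon(h)$. The conjugate of the resulting function is affine on $B_{M+1}$, with this point as its gradient. Therefore

$$(M+1)|\Phi_\varepsilon(h)-\Phi_\varepsilon(h')|\le C_d\,\frac{M+1}{\varepsilon}\,\Delta_\varepsilon(h,h').\qquad■$$

For circumscribing spheres, $H_P$ is already convex and belongs to $\mathcal C_\varepsilon$ for $\varepsilon<1$. Thus $\Phi_\varepsilon(H_P)$ gives an ε-balanced, $(C_d/\varepsilon)$-Lipschitz rule on all compact sets with at least two points, in any dimension. No roundness assumption is needed in that case.

### 5.3 Circles, cylinders, and spheres on either side of the material

In general $H_P$ is only nearly convex, and its coordinates must be chosen from the data.

**Proof of Theorem 1a:** First attach a frame to $P$, with origin $o(P)$. For a cylinder, put $s=\frac12\min(1,\ell)$ and

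$$\Sigma(P)=\operatorname*{avg}_{|u|=1}\operatorname{dist}(o(P)+su,P)\,uu^{\mathsf T}.$$

This matrix is Lipschitz in $P$. For $P=N$, the distance in the formula is $1-s\sqrt{1-u_3^2}$, which increases strictly with $|u_3|$. So the largest eigenvalue of $\Sigma(N)$ is simple, and its eigenvector is axial.

For small ρ, the largest eigenvalue of $\Sigma(P)$ stays separated from the others by a fixed gap. By Eq. (12), its eigenline is Lipschitz in $P$. Use it as the third coordinate axis.

For all three features, this frame gives $d_H(P,N)=O(\rho)$, and the core $x_*$ of $N^*$ satisfies $|x_*|=O(\rho)$. So Lemmas 1a and 1b apply. With $h_y$ as in Eq. (4), define

$$y=\Phi_{1/8}(h_0),\qquad x=\Phi_{\varepsilon/4}(h_y),\tag{13}$$

and return the gauge with core $x$. The remaining freedom in the frame acts on the coordinates by orthogonal maps. Hence the gauge is well defined and commutes with rigid motions.

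*Balance.* By Lemma 1a, both $x$ and $y$ are within $4t$ of $x_*$. In particular, the core is within $O(\rho)$ of that of any admissible $N^*$, as a datum rule requires. By Eq. (5) and (ii), the contact hull contains a vector of norm at most

$$2(\varepsilon/4+8\kappa t)\le\varepsilon,$$

provided $\varepsilon\ge Kt$ with $K=32\kappa$. The claim about seated gauges follows from Lemma 1b.

*Stability.* First let $P$ and $P'$ have the same frame, and put $\delta=d_H(P,P')$. Theorem 4 gives $|y-y'|\le8C_d\delta$. On $B_R$,

$$|h_y-h'_{y'}|\le\delta+2\kappa R|y-y'|\le(1+C_d)\delta.$$

A second use of Theorem 4 gives $|x-x'|\le4C_d(1+C_d)\delta/\varepsilon$. The distance between the cores is at most a constant times $|x-x'|$.

For general $P$ and $P'$, the origins and eigenlines differ by $O(\delta)$. A rigid motion therefore aligns the frames while moving $P'$ and its center or axis segment by $O(\delta)$. The preceding case completes the proof. ■

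### 5.4 Cases that limit every rule

**Proof of Theorem 1b:** Put $\alpha=6\varepsilon$, and choose $\tau>0$ with $2\tau\le\min(t,\varepsilon/K)$. Let $Q$ be $N$ offset into the material by τ. Add the raised band

$$Z=\{p\in N:|p_1|\le\alpha\}.$$

The nominal surface is a gauge for $Q\cup Z$ with contact set $Z$. The convex hull of its contact normals contains the ball of radius α in the normal space. So this gauge is seated with margin α; for cylinders, use Eq. (3).

Translate $N$ by a small amount $s$ in the first coordinate direction, and move the points of $Z$ radially onto the translate. No point moves by more than $\alpha s+O(s^2)$. For small $s$, the translate is a gauge for the new set and is seated with margin $5\varepsilon$.

Both sets belong to $\mathcal A(2\tau)\subset\mathcal A(t)$. By Lemma 1b, every ε-balanced rule returns these two gauges. Hence $s\le L(\alpha s+O(s^2))$, and $L\ge1/(6\varepsilon)$. The same argument applies to sufficiently fine finite subsets of $Q$ and $Z$. ■

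For circumscribing circles, $H_P$ is convex and $J=-I$. Any margin greater than ε then forces the gauge, so the example works for every α slightly above ε. The best possible constant in Theorem 3a therefore lies between $1/\varepsilon$ and $9\pi/(4\varepsilon)$. In that unrestricted setting, a lower bound of the same order also follows from [5], because an ε-balanced circle has radius within a factor $(1-\varepsilon^2)^{-1/2}$ of the minimum.

**Proof of Theorem 1c:** Let $Q$ be the circle of radius $1+t$ about the origin. For $|a|\le2t$, add two pinch points to form

$$P_a=Q\cup\{(a,1),(a,-1)\}\in\mathcal A(t).$$

Suppose a continuous ε-balanced rule chooses the center $(\xi(a),\eta(a))\in B_R$.

The gauge has at most one contact on $Q$, in the direction of its own center. If $\eta>0$, the only other possible contact is the upper pinch point. The two normals then make an angle smaller than $2\pi/3$, so their hull misses $B_{1/2}$. The case $\eta<0$ is symmetric. Hence $\eta=0$.

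Balance now requires contact with the pinch points. The radius is therefore at least 1, which gives $|\xi|\le t$. The first components of their normals equal $(a-\xi)/r$, where the radius satisfies $r\le2$.

If $|\xi|\le t/2$, the gauge does not touch $Q$, because $r=1+O(t^2)$. In that case balance implies

$$|a-\xi|\le2\varepsilon<t/2.\tag{14}$$

At $a=-2t$, both pinch normals have first component at most $-t/2$. Balance needs a contact on the right side of $Q$, so $\xi>t/2$. Symmetrically, $\xi<-t/2$ at $a=2t$.

By continuity, there are $a_1<a_2$ with $\xi(a_1)=t/2$ and $\xi(a_2)=-t/2$. Equation (14) gives $a_1>0>a_2$, a contradiction. ■

## 6. Summary and Concluding Remarks

Balanced contact and Lipschitz stability can be had together for well-covered circles, cylinders, and spheres of small form error. If the allowed imbalance ε is small but exceeds a fixed multiple of the form error, the best Lipschitz constant has order $1/\varepsilon$. This holds for finite and continuous inputs, independently of the number of points. For inscribing circles, the restriction involving form error is necessary up to a constant factor. Constrained least-squares fitting does not attain this stability, since it can respond to a perturbation δ with a shift of order $\sqrt{t\delta}$.

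The constants obtained for spheres and cylinders are far too large to serve as engineering error bounds, and the coverage threshold ρ has not been computed. For those features, the results establish what is possible and do not yet provide a replacement for existing software. The median rules for circles have moderate constants and are natural candidates for numerical trials against $CL_2$.

Three problems remain open. The first is to find equally simple rules for spheres and cylinders, together with efficient algorithms. The second is to determine the exact constant for circumscribing circles. The third is to decide whether the constant in Theorem 4 can be made polynomial in the dimension.
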